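# REPLICABILITY WITH A PUBLIC SAMPLE: GAUSSIAN MEANS IN EVERY NORM AND GROUP-WISE CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two laboratories that estimate the same vector from their own data report different answers. If both see a public sample, they can round toward it and agree exactly, while each still vouches for its accuracy from its own data alone. We determine how much private data this takes for the mean of a Gaussian with identity covariance, in every dimension, in every norm and for every public sample size $m$. Up to constant factors and an arbitrarily small change of tolerance, a small mismatch probability $\rho$ costs the ordinary sample size plus $\Lambda^2/((\Lambda+m)\rho^2)$. Here $\Lambda$ is the principal Dirichlet eigenvalue of an Ornstein–Uhlenbeck operator on the error ball. The lower bound allows a shared seed, and the rule that attains it is deterministic. As the dimension $d$ grows, the formula shows two opposite behaviours. For $\ell_p$ error with $p$ finite, a public sample saves only a constant factor until it is almost large enough to solve the problem alone. For $\ell_\infty$ error, a fraction $b<1$ of that size lowers the private cost from order $d$ to $d^{1-b+o(1)}$. Finally, for a fixed number of groups and in the limit of small tolerance, the same formula governs the calibration of one conformal cutoff per group, over all continuous score laws.

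## 1 INTRODUCTION

Split-conformal prediction computes a cutoff from held-out scores (Vovk et al., 2005), and coverage within several groups takes one cutoff per group (Vovk, 2012). Suppose two analysts calibrate one model on separate samples and need the same cutoffs, for an audit or a common cache. For a single cutoff, Anonymous (2027) showed that a shared seed gives agreement with probability $1-\rho$ at an over-coverage proportional to $1/\rho$. A public sample, the *pilot*, lowers this dependence to $\sqrt{\log(1/\rho)}$. The analysts need not trust the pilot, because coverage holds for every value of it. That work leaves open a lower bound in the presence of a pilot.

With $d$ quantities the stakes are higher. A seed alone multiplies the sample size by a polynomial in $d$ (Hopkins et al., 2024), while a pilot large enough to estimate all $d$ quantities removes that factor. We ask what every intermediate pilot is worth, and how the answer depends on the way error is measured. Table 1 gives the answer.

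Table 1: **Pilot size and the cost of identity** for a Gaussian mean. The pilot alone has mean error equal to the tolerance at $m=w^2$, and $k$ is the Dvoretzky dimension of the norm (Section 2). The first row holds up to a factor $1+\eta$ in the tolerance. The other rows fix $\rho$, $\delta$, $\eta$, $p$ and $b$, and take $k$ large.

| Norm | Pilot size $m$ | Private sample size |
|---|---|---|
| Any (Thm. 1) | any | ordinary size $+\ \Lambda^2/((\Lambda+m)\rho^2)$ |
| Any (Cor. 1) | $\ge(1+\eta)w^2$ | $\Theta(w^2)$ |
| Any (Cor. 1) | $\le(1-\eta)w^2$ | $\Omega(kw^2/\rho^2)$ |
| $\ell_p$, $p<\infty$ (Cor. 1) | $\le(1-\eta)w^2$ | $\Theta(dw^2/\rho^2)$ |
| $\ell_\infty$, tolerance $\varepsilon$ (Cor. 2) | $2b\log d/\varepsilon^2$, $0<b<1$ | $d^{1-b+o(1)}/\varepsilon^2$ |

The trade-off reduces to one eigenvalue of one convex body.

- *A deterministic rule.* Gaussian space can be cut into cells, each fitting in a slightly enlarged translate of the error ball, whose noise sensitivity is controlled by the eigenvalue of the centred ball (Theorem 2). Centring this partition at the pilot gives the upper bound.
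- *No seed does better.* The matching lower bound covers all locally valid rules with a seed and a pilot. Its eigenvalue term survives even when the pilot is trusted, if the failure probability is small enough (Theorem 3).
- *The size that matters.* For norms of large Dvoretzky dimension, the private cost drops sharply at $m=w^2$. Below that size it is constant in order for $\ell_p$ and falls polynomially for $\ell_\infty$ (Corollaries 1 and 2).
- *Calibration.* For fixed $K$ and small tolerance, the same bounds hold for $K$ group-wise cutoffs and all continuous score laws (Theorem 4). In this regime they supply the lower bound left open by Anonymous (2027), for any number of groups.

For practice: in this regime, analysts who need each of many group coverages within $\varepsilon$ of a target should aim for a pilot of just over $2\alpha(1-\alpha)\log K/\varepsilon^2$ points per group. A smaller pilot still helps them substantially. It helps little if they measure the average error over groups.

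**Related work.** Replicability was defined by Impagliazzo et al. (2022) and related to privacy by Bun et al. (2023). Seeded conformal calibration is studied by Papamichalis et al. (2026) and Anonymous (2027). Hopkins et al. (2024) connect seed-only mean estimation to isoperimetric tilings and treat the $\ell_2$ and $\ell_\infty$ norms. Feldman et al. (2026) derive replicability lower bounds from Gaussian priors and information inequalities. Hopkins et al. (2025) share unlabeled samples in PAC learning. Public data in privacy is studied by Alon et al. (2019) and Ullah et al. (2024). None of these gives the trade-off between public and private samples for replicable mean estimation.

Dirichlet eigenfunctions yield good partitions of flat space (Kindler et al., 2008; Alon & Klartag, 2009; Naor, 2024). Those constructions use translation invariance, which a pilot destroys. Our replacement combines the inequalities of Talagrand (1996) and Donsker & Varadhan (1975), and is related in spirit to Dereich's (2003) small balls around random centres. Our lower bound adapts Ledoux's (1994) semigroup proof of Buser's inequality. All proofs are in the appendix.

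## 2 PRELIMINARIES

**The Gaussian model.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed unit ball $B$. The tolerance is absorbed into $B$, and $|\cdot|$ is the Euclidean norm. For an unknown $\theta\in\mathbb R^d$, the analysts observe private means $X,X'\sim N(\theta,I/n)$ and a common pilot mean $Z\sim N(\theta,I/m)$, all independent. We allow real $n,m>0$. By sufficiency, nothing is gained from seeing the individual points.

A *rule* is a measurable map from an analyst's private mean, the pilot, a shared seed and private coins to an output $Y\in\mathbb R^d$. It is *seedless* if it ignores the seed.

**Replicability.** A rule is *locally valid* if $\mathbb P(\|Y-\theta\|>1)\le\delta$ for every $\theta$ and every fixed value of the pilot and the seed. It is *$\rho$-replicable* if $\mathbb P(Y\ne Y')\le\rho$ for every $\theta$, with the pilot and seed drawn at random and shared. Let $n^*(m)$ be the infimum of the $n$ for which some rule has both properties. It is nonincreasing in $m$, since the seed can add noise to the pilot.

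**Geometry.** Let $G\sim\gamma:=N(0,I)$ and $w:=\mathbb E\|G\|$. Let $r$ be the Euclidean inradius of $B$, and call $k:=(wr)^2$ the Dvoretzky dimension. Up to constants, the sample size for ordinary estimation with failure probability $\rho\delta$ is
$$N_0:=w^2+r^{-2}\log\frac1{\rho\delta}.$$
The letters $c,C$ denote positive absolute constants.

**Definition 1** (Spectral cost). *For a convex body $D$ and $\gamma_m:=N(0,I/m)$, let*
$$\Lambda_m(D):=\inf_f\frac{\int|\nabla f|^2\,d\gamma_m}{\int f^2\,d\gamma_m},\qquad S_m(D):=\frac{\Lambda_m(D)^2}{\Lambda_m(D)+m},$$
*where $f\not\equiv0$ is Lipschitz and vanishes outside $D$.*

Thus $\Lambda_m(D)$ is the principal Dirichlet eigenvalue of $-\Delta+m\,x\cdot\nabla$ on $D$. It decreases as $D$ grows, and $\Lambda_m(D)=m\Lambda_1(\sqrt m\,D)$. With $\lambda=\Lambda_m(D)/m$,
$$S_m(D)\le m\min\{\lambda,\lambda^2\}\le2S_m(D).\tag{1}$$

## 3 THE COST OF IDENTITY WITH A PUBLIC PILOT

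**Theorem 1** (Public against private samples). *For every dimension, every norm, every $m>0$ and all $0<\eta\le1$, $0<\rho\le1/100$, $0<\delta\le1/8$,*
$$c\left(N_0+\frac{\eta\,S_m\big((1+\eta)B\big)}{\rho^2}\right)\ \le\ n^*(m)\ \le\ C\left(\frac{N_0}{\eta^2}+\frac{S_m\big(B/(1+\eta)\big)}{\eta\rho^2}\right).$$
*The upper bound is attained by a deterministic rule. (Proof: Proposition 1 and Theorem 3.)*

We write $\Psi^-(m)$ and $\Psi^+(m)$ for the two bracketed expressions. The eigenvalue can depend exponentially on the radius of $B$. It therefore matters that the two radii can be made arbitrarily close, and this is what yields the exact thresholds and exponents of Section 6.

## 4 SEEDLESS ROUNDING AROUND THE PILOT

The differences $X-Z$ and $X'-Z$ are correlated Gaussian vectors whose joint law is free of $\theta$. The task is to round them to a common point.

**Theorem 2** (Rounding Gaussian space). *Let $D$ be an origin-symmetric convex body, $\lambda:=\Lambda_1(D)$, $0<\kappa\le1$ and $t>0$. Let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E\,G'G^{\top}=e^{-t}I$. There is a measurable $R:\mathbb R^d\to\mathbb R^d$ such that*

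(i) $x-R(x)\in\sqrt{1+\kappa}\,D$ *for every $x$;*

(ii) $\mathbb P\big(R(G)\ne R(G')\big)\le40\sqrt{t/\kappa}\,\min\{\sqrt\lambda,\lambda\}$.

*(Proof: Appendix A.)*

**Why one eigenvalue suffices.** The body $D$ may have exponentially small Gaussian measure. Most cells must then lie far from the origin, and it is not evident that the centred body says anything about them. The proof lets one point move as a stationary Gaussian chain and lets a second point pursue it. Their difference follows the chain conditioned never to leave the body, and the entropy spent on steering is of order $t\lambda/\kappa$ per step. The conditional law of the pursuer given the target therefore changes little in one step. We round by sampling from that law.

> **Algorithm 1** Rounding around the pilot
>
> **Require:** $n,m,B,\eta$, and $\kappa:=\eta/2$, $v:=1/m+1/n$.
> 1. If $n\ge m/\kappa$, take $R$ from Theorem 2 with $D=\sqrt m\,B/(1+\eta)$ and $t=\log(1+m/n)$, and set $\mathcal R(x):=\sqrt v\,R(x/\sqrt v)$.
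> 2. If $n<m/\kappa$, set $\mathcal R(x):=0$ for $\|x\|\le1/2$ and $\mathcal R(x):=x$ otherwise.
> 3. Output $Y:=Z+\mathcal R(X-Z)$.

**Proposition 1** (Guarantees of Algorithm 1). *If $n\ge C\Psi^+(m)$, then* (i) $\|x-\mathcal R(x)\|\le1-\eta/4$ *for every $x$,* (ii) $\mathbb P(Y\ne Y')\le\rho/2$, *and* (iii) $\mathbb P(\|X-\theta\|>\eta/16)\le\delta/2$. *In particular the rule is locally valid and $\rho$-replicable. (Proof: Appendix A.)*

## 5 LOWER BOUNDS WITH A SEED AND A PILOT

**Theorem 3** (Lower bounds). *Let $0<\eta\le1$, $0<\rho\le1/50$ and $0<\delta\le1/4$.*

(i) Untrusted pilot. *Suppose that for every $L$ some rule with sizes $(n,m)$ is locally valid and $\rho$-replicable for all $|\theta|\le L$. Then $n\ge c\Psi^-(m)$.*

(ii) Trusted pilot. *Suppose that a $\rho$-replicable rule has $\mathbb P(\|Y-\theta\|>1)\le\delta$ for every $\theta$ only on average over the pilot and the seed. If $\delta\le c\eta\min\{1,\Lambda_m((1+\eta)B)/m\}$, then $n\ge c\eta\,S_m((1+\eta)B)/\rho^2$.*

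*(Proof: Appendix B.)*

**Why the pilot becomes an operator.** Given the pilot, $\theta$ has a Gaussian posterior of precision about $m$. A replicable rule divides most of this space into regions on which one output dominates. Validity confines each region to a translate of $B$, and replicability makes their boundaries small. Smoothing the regions produces test functions for $\Lambda_m$.

Part (ii) needs some condition on $\delta$, because a pilot that is accurate with probability $1-\delta$ could simply be copied.

## 6 HOW LARGE THE PILOT MUST BE

In this section $\rho\le1/100$ and $\delta\le1/8$ are fixed.

**Corollary 1** (A threshold at $m=w^2$). *Let $0<\eta<1$.*

(i) *For every norm with $k\ge k_0(\eta,\rho,\delta)$, we have $n^*(m)=\Theta(w^2)$ if $m\ge(1+\eta)w^2$, and $n^*(m)=\Omega(kw^2/\rho^2)$ if $m\le(1-\eta)w^2$.*

(ii) *If $B$ is an $\ell_p$ ball with $1\le p<\infty$ and $d\ge d_0(p,\eta,\rho,\delta)$, then $n^*(m)=\Theta(dw^2/\rho^2)$ for all $0<m\le(1-\eta)w^2$.*

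*The implied constants depend only on $\eta$ and $p$. (Proof: Appendix C.)*

For large $d$ and Euclidean tolerance $\varepsilon$, a pilot of $0.99\,d/\varepsilon^2$ points leaves the private cost at order $d^2/(\varepsilon\rho)^2$. A pilot of $1.01\,d/\varepsilon^2$ points lowers it to order $d/\varepsilon^2$. The maximum norm behaves differently.

**Corollary 2** (Polynomial savings). *Let $B=[-\varepsilon,\varepsilon]^d$ and $m=2b\log d/\varepsilon^2$, with $b$ fixed and $d\to\infty$. Then $\varepsilon^2n^*(m)=d^{1-b+o(1)}$ for $0<b<1$, and $\varepsilon^2n^*(m)=\Theta(\log d)$ for $b>1$. (Proof: Appendix C.)*

## 7 GROUP-WISE CALIBRATION IN COVERAGE UNITS

Fix $K$ groups, a norm on $\mathbb R^K$ with ball $B$, and $\alpha\in(0,1)$. Put $\sigma^2:=\alpha(1-\alpha)$. Group $i$ has an unknown continuous score distribution function $F_i$. Each analyst has $n$ scores per group, and the pilot has $m=\lfloor\mu\sigma^2/\varepsilon^2\rfloor$ per group, for a fixed $\mu>0$. A rule outputs cutoffs $\tau=(\tau_i)$, whose coverages are $F(\tau):=(F_i(\tau_i))_i$.

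Let $p=p_\varepsilon$ be a target level with $p_\varepsilon\to1-\alpha$ as $\varepsilon\to0$. Let $n_\varepsilon$ be the least $n$ for which some rule satisfies the following for all continuous $F_1,\dots,F_K$.

- For every value of the pilot and the seed, $\mathbb P(\|F(\tau)-p\mathbf 1\|>\varepsilon)\le\delta$.
- With a pilot drawn from the analysts' population, $\mathbb P(\tau\ne\tau')\le\rho$.

**Theorem 4** (The same law for calibration). *For $\eta,\rho,\delta$ as in Theorem 1,*
$$c\,\Psi^-(\mu)\le\liminf_{\varepsilon\to0}\frac{\varepsilon^2n_\varepsilon}{\sigma^2}\le\limsup_{\varepsilon\to0}\frac{\varepsilon^2n_\varepsilon}{\sigma^2}\le C\,\Psi^+(\mu).$$
*The upper bound is attained by a seedless rule. For the maximum norm and $p=1-\alpha+\varepsilon$, once $\varepsilon$ is small this rule never falls below the analyst's split-conformal cutoffs. Every group then has marginal coverage at least $1-\alpha$ for every pilot. (Proof: Appendix D.)*

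The proof of Corollary 2 estimates $\Psi^\pm$ directly, so it applies here. Suppose every group's coverage must lie in $[1-\alpha,1-\alpha+2\varepsilon]$, and the pilot has $2b\sigma^2\log K/\varepsilon^2$ points per group, with $0<b<1$. Letting first $\varepsilon\to0$ and then $K\to\infty$, each analyst needs $K^{1-b+o(1)}\sigma^2/\varepsilon^2$ points per group, and that many suffice.

## 8 CONCLUSION

We asked how many private samples a public sample can replace when two analysts must agree exactly. For Gaussian means, one Ornstein–Uhlenbeck eigenvalue answers this for every norm and pilot size, up to constants and a small change of tolerance. A seed adds nothing at this precision. There are four limitations. The finite-sample theorem is Gaussian. The calibration theorem is asymptotic in the tolerance and concerns cutoffs for disjoint groups. Identity assumes a representative pilot. Finally, we do not give an efficient algorithm for the map of Theorem 2.

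## APPENDIX

**Conventions and standard facts.** Write $\mathcal E(f):=\int|\nabla f|^2d\gamma$. Let $Q$ be the Ornstein–Uhlenbeck operator at time $t$, with kernel $x\mapsto N(e^{-t}x,(1-e^{-2t})I)$. It is a positive semidefinite contraction on $L^2(\gamma)$. The pair $(G,G')$ is one stationary step of $Q$. Facts (F1) and (F2) follow from standard material in Bakry et al. (2014).

**(F1)** By the spectral theorem and Jensen's inequality, $\langle f,Qf\rangle\ge e^{-t\mathcal E(f)}$ when $\|f\|_2=1$. Since $ue^{-2u}\le1-e^{-u}\le u$,
$$t\,\mathcal E(Qf)\le\langle f,(1-Q)f\rangle=\tfrac12\mathbb E\big(f(G)-f(G')\big)^2\le t\,\mathcal E(f).$$

**(F2)** The Poincaré and log-Sobolev inequalities state $\operatorname{Var}f\le\mathcal E(f)$ and $\operatorname{Ent}f^2\le2\mathcal E(f)$. Applied to functions supported in $D$, they give $\Lambda_1(D)\ge1-\gamma(D)$ and $\Lambda_1(D)\ge\frac12\log(1/\gamma(D))$. The norm is $1/r$-Lipschitz, so $\mathbb P(\pm(\|G\|-w)\ge u)\le e^{-u^2r^2/2}$.

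**(F3)** For a symmetric convex body $D$, $\gamma(y+D)\le\gamma(D)$ (Anderson, 1955), and $\Lambda_1(y+D)\ge\Lambda_1(D)$. For the second claim, the Ornstein–Uhlenbeck operator is unitarily equivalent to $-\Delta+|x|^2/4-d/2$. For a convex potential, the principal Dirichlet eigenvalue is convex under Minkowski combinations of domains (Brascamp & Lieb, 1976, Section 6). Now $D=\frac12(y+D)+\frac12(-y+D)$, and these two translates have equal eigenvalues.

**(F4)** If $\zeta$ has relative entropy $H$ with respect to $N(0,aI)$, its Knothe rearrangement $\zeta^0$ has law $N(0,aI)$ and $\mathbb E|\zeta-\zeta^0|^2\le2aH$ (Talagrand, 1996). The rearrangement is built from conditional distribution functions, so it depends measurably on parameters.

## A PROOFS FOR SECTION 4

### A.1 Proof of Theorem 2

Put $a:=e^{-t}$, $s^2:=1-a^2$ and $D':=\sqrt{1+\kappa}\,D$. Let $Q_\kappa$ be the kernel $y\mapsto N(ay,\kappa s^2I)$, whose stationary law is $N(0,\kappa I)$.

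The *reference chain* on pairs $(x,y)$ has kernel $\mathbf Q:=Q\otimes Q_\kappa$ and stationary law $\pi:=\gamma\otimes N(0,\kappa I)$. Under it, $x-y$ moves with kernel $Q_{1+\kappa}$, which is the chain $Q$ scaled by $\sqrt{1+\kappa}$.

**Step 1: A chain confined to $D'$.** The operator $\mathbf 1_{D'}Q_{1+\kappa}\mathbf 1_{D'}$ on $L^2(N(0,(1+\kappa)I))$ is self-adjoint. Its kernel is continuous and strictly positive on the compact set $D'\times D'$. Its top eigenvalue $e^{-\bar H}$ therefore has a normalized eigenfunction $\psi$ that is continuous and strictly positive on $D'$. By (F1) and scaling, $\bar H\le t\lambda$.

Let $(V_j)_{j\in\mathbb Z}$ be the stationary chain with kernel
$$P(v,dv'):=e^{\bar H}\,\frac{\psi(v')}{\psi(v)}\,\mathbf 1_{D'}(v')\,Q_{1+\kappa}(v,dv').$$
Its stationary law has density $\psi^2$ with respect to $N(0,(1+\kappa)I)$. Put $H(v):=\mathrm{KL}(P(v,\cdot)\,\|\,Q_{1+\kappa}(v,\cdot))$. By stationarity,
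$$\mathbb EH(V_0)=\bar H+\mathbb E\log\psi(V_1)-\mathbb E\log\psi(V_0)=\bar H.$$

**Step 2: A Gaussian target and its pursuer.** Put $\zeta_j:=V_j-aV_{j-1}$. Given $V_{j-1}$, apply (F4) to obtain $\zeta^0_j\sim N(0,(1+\kappa)s^2I)$ with
$$\mathbb E\big[|\zeta_j-\zeta_j^0|^2\mid V_{j-1}\big]\le2(1+\kappa)s^2H(V_{j-1}).$$
Let $\omega_j$ be i.i.d. $N(0,\frac{\kappa s^2}{1+\kappa}I)$, independent of $V$, and define
$$\xi_j:=\frac{\zeta^0_j}{1+\kappa}+\omega_j,\qquad U_j:=\sum_{i\ge0}a^i\xi_{j-i},\qquad W_j:=(U_j,\ U_j-V_j).$$
Given $(V_i,\omega_i)_{i<j}$, the vector $\xi_j$ has law $N(0,s^2I)$. Hence the $\xi_j$ are i.i.d. and $U_j\sim\gamma$. The sequence $(W_j)$ is stationary, and the difference of its two components lies in $D'$.

Given $W_0$, the pair $(\zeta_1,\xi_1)$ determines $W_1$ through an invertible affine map. Under the reference chain this pair would have
$$\zeta\sim N\big(0,(1+\kappa)s^2I\big),\qquad\xi\mid\zeta\sim N\Big(\frac{\zeta}{1+\kappa},\ \frac{\kappa s^2}{1+\kappa}I\Big).$$
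In our construction the conditional mean of $\xi_1$ is $\zeta_1^0/(1+\kappa)$, with the same covariance. The chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(W_1\mid W_0)\,\|\,\mathbf Q(W_0,\cdot)\big)=\bar H+\frac{\mathbb E|\zeta_1-\zeta^0_1|^2}{2\kappa(1+\kappa)s^2}\le\Big(1+\frac1\kappa\Big)\bar H\le\frac{2t\lambda}{\kappa}=:J.$$
In particular $W_1$, and hence $W_0$, has a density $h$ with respect to $\pi$.

**Step 3: Small entropy cost gives a stable conditional law.** Let $u:=\min\{\max\{\sqrt h,1/N\},N\}$. Stationarity and the variational formula for relative entropy give
$$0=\mathbb E\log\frac{u(W_1)}{u(W_0)}\le J+\log\int\frac hu\,\mathbf Qu\,d\pi.$$
Where $\sqrt h\le N$, the integrand is at most $\sqrt h\,(\mathbf Q\sqrt h+1/N)$. Where $\sqrt h>N$, it is at most $h$. Letting $N\to\infty$ yields $\langle\sqrt h,\mathbf Q\sqrt h\rangle\ge e^{-J}$. Both factors of $\mathbf Q$ are positive semidefinite contractions, so also
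$$\langle\sqrt h,(Q\otimes I)\sqrt h\rangle\ge e^{-J}.\tag{2}$$

Because $U_0\sim\gamma$, for almost every $x$ the function $h(x,\cdot)$ is a probability density with respect to $N(0,\kappa I)$, supported on $x-D'$. The left side of (2) is the mean Hellinger affinity of $h(G,\cdot)$ and $h(G',\cdot)$. Let $T$ be the total variation distance between these two laws. Since $T^2$ is at most twice one minus the affinity,
$$\mathbb ET^2\le2J=4t\lambda/\kappa.\tag{3}$$

**Step 4: Correlated sampling.** We use the standard device (see Holenstein, 2007). Take a Poisson process of points $(y,u,\tau)$ with intensity $N(0,\kappa I)\otimes\mathrm{Leb}_{\mathbb R_+}\otimes\mathrm{Leb}_{\mathbb R_+}$. Let $R_0(x)$ be the $y$-coordinate of the point with least $\tau$ among those with $u<h(x,y)$. Then $R_0(x)$ has density $h(x,\cdot)$.

Two inputs get the same output if the first point under either graph lies under both. The conditional mismatch probability is therefore at most $2T$. By (3), the mean mismatch is at most $4\sqrt{t\lambda/\kappa}$, which gives the bound in (ii) when $\lambda\ge1/8$.

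**Step 5: Small eigenvalues.** Let $\lambda<1/8$. By (F2), $\lambda>0$. Choose $f\ge0$ vanishing outside $D$, with $\|f\|_2=1$ and $\mathcal E(f)\le2\lambda$. Then $\operatorname{Var}f\le2\lambda$ and $\mathbb Ef\ge\sqrt{3}/2$. Chebyshev's inequality gives $\gamma(f<1/2)\le16\lambda$.

Draw a shared uniform $A$ on $(0,1/2)$. Output $0$ if $f(x)>A$, which forces $x\in D$, and output $R_0(x)$ otherwise. By Cauchy–Schwarz and (F1), the two runs take different branches with probability at most
$$2\,\mathbb E\big[|f(G)-f(G')|\,\mathbf 1\{\min(f(G),f(G'))<\tfrac12\}\big]\le2\sqrt{4t\lambda\cdot32\lambda}\le23\lambda\sqrt t.$$
They both use $R_0$ and disagree with probability at most
$$2\,\mathbb E\big[T\,\mathbf 1\{f(G)<\tfrac12\}\big]\le16\lambda\sqrt{t/\kappa}.$$
The sum is within the bound in (ii).

**Step 6: Removing the seed.** The mismatch is an average over the Poisson process and $A$. Fix a realization that does at least as well as the average and satisfies (i) for almost every $x$. On the remaining null set, put $R(x):=x$. □

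### A.2 Proof of Proposition 1

The vectors $X-Z$ and $X'-Z$ have covariance $vI$ and correlation $n/(n+m)=e^{-t}$, where $t\le m/n$.

If $n\ge m/\kappa$, then $vm\le1+\kappa$, and Theorem 2(i) gives
$$\|x-\mathcal R(x)\|\le\frac{1+\kappa}{1+\eta}\le1-\frac\eta4.$$
By Theorem 2(ii) and (1), the squared mismatch probability is at most $3200\,S_m(B/(1+\eta))/(\kappa n)$. This is at most $\rho^2/4$ for large $C$.

If $n<m/\kappa$, part (i) is immediate and $v\le4/(\eta n)$. Since $n\ge CN_0/\eta^2$, (F2) gives $\mathbb P(\|X-Z\|>1/2)\le\rho/4$. Both analysts therefore output $Z$ with probability at least $1-\rho/2$.

Part (iii) follows from (F2) in both cases. Finally, $\|Y-\theta\|\le1-\eta/4+\|X-\theta\|$ for every pilot. □

## B PROOF OF THEOREM 3

**Lemma 1** (Posterior bound). *Draw $\theta\sim N(0,I/(\eta m))$. Suppose that the mismatch probability of a rule, averaged over $\theta$, is at most $\bar\rho\le1/32$. Suppose that its conditional failure probability given $(\theta,Z,\text{seed})$ exceeds $1/2$ with probability at most $\beta\le1/200$. With $\Gamma:=16\bar\rho\sqrt{n/m}$ and $\lambda:=\Lambda_m((1+\eta)B)/m$,*
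$$\lambda\le C\big(\Gamma^2+\Gamma/\sqrt\eta+\beta/\eta\big).$$

*Proof.* **Step 1: Fix what is shared.** By Markov's inequality, there is a value of the pilot and seed under whose posterior the mean mismatch is at most $2\bar\rho$ and the failure probability exceeds $1/2$ on a set of measure at most $3\beta$. Fix this value.

The posterior is Gaussian with precision $m':=(1+\eta)m$. Change variables affinely so that it becomes $\gamma$. The set $\{\theta:\|\theta-y\|\le1\}$ becomes a translate $D_y$ of $\sqrt{m'}B$.

**Step 2: Dominant outputs have small boundaries.** Let $p_y(\theta):=\mathbb P_\theta(Y=y)$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives $|\nabla_\theta p_y|\le\sqrt n/2$. The sets $\{p_y>1/2\}$ are open and disjoint, so only countably many are nonempty. All sums below run over these $y$.

The mismatch probability at $\theta$ is at least $1-\sup_yp_y(\theta)$. Hence some $p_y$ is at least $3/4$ outside a set of measure $8\bar\rho$. Put
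$$g_y:=\min\{(4p_y-2)_+,1\},\qquad f_y:=g_y\mathbf 1_{D_y}.$$
In the new variables $|\nabla g_y|\le2\sqrt{n/m}$, and $\nabla g_y=0$ almost everywhere outside $\{1/2<p_y<3/4\}$. If $g_y>0$ at a point outside $D_y$, the failure probability there exceeds $1/2$. Therefore
$$\sum_y\int|\nabla g_y|\,d\gamma\le\Gamma,\qquad\sum_y\|f_y-g_y\|_1\le3\beta.$$

**Step 3: Smoothing.** Let $0<t\le t_0:=\frac12\log(1+\eta)$. We use the rotation argument of Pisier (1986). Write $G'=G\cos\phi+\widetilde G\sin\phi$ with $\widetilde G$ an independent copy of $G$ and $\cos\phi=e^{-t}$, so that $\phi\le\sqrt{2t}$. Along this arc, position and velocity are independent standard Gaussian vectors. Thus $\mathbb E|g(G)-g(G')|\le\phi\,\mathbb E|\nabla g|$ for Lipschitz $g$, and
$$\Delta:=\sum_y\mathbb E|f_y(G)-f_y(G')|\le2\sqrt t\,\Gamma+6\beta.$$

Put $F_y:=(Qf_y-1/2)_+$, which is Lipschitz. If $e^{-t}x\notin D_y$, some half-space with $e^{-t}x$ on its boundary misses the convex set $D_y$, so $Qf_y(x)\le1/2$. Hence $F_y$ vanishes outside $e^tD_y$, which is contained in a translate of $(1+\eta)\sqrt m\,B$. By (F3), (F1) and $0\le f_y\le1$,
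$$\lambda\sum_y\|F_y\|_2^2\le\sum_y\mathcal E(F_y)\le\sum_y\mathcal E(Qf_y)\le\frac{\Delta}{2t}.\tag{4}$$

**Step 4: The test functions keep their mass.** Some $f_y$ equals $1$ on a set of measure at least $1-8\bar\rho-3\beta$. Also $\sum_y\|Qf_y-f_y\|_1\le\Delta$. After removing a further set of measure at most $4\Delta$, that same $y$ has $F_y\ge1/4$.

Choose $t:=\min\{t_0,(32\Gamma)^{-2}\}$. Then $\Delta\le1/16+3/100$, and
$$\sum_y\|F_y\|_2^2\ge\frac{1-8\bar\rho-3\beta-4\Delta}{16}\ge\frac1{48}.$$
Now (4) gives $\lambda\le48\Gamma/\sqrt t+144\beta/t$. Since $t_0\ge\eta/3$, we have $1/t\le3/\eta+1024\Gamma^2$, and the lemma follows. □

*Proof of Theorem 3.* **The spectral term.** If $\beta\le c\eta\lambda$, Lemma 1 gives $\Gamma^2\ge c\eta\min\{\lambda,\lambda^2\}$. By (1),
$$\bar\rho^2n\ge c\eta\,S_m((1+\eta)B).$$
In case (ii), take $\bar\rho=\rho$ and, by Markov's inequality, $\beta=2\delta$.

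In case (i), take $\beta=\mathbb P(|\theta|>L)$ and $\bar\rho=\rho+\beta$. For large $L$ we have $\bar\rho\le3\rho/2\le1/32$. Since $\lambda>0$, the conditions on $\beta$ also hold for large $L$.

**The ordinary terms in case (i).** Fix any pilot and seed, and draw $\theta\sim N(0,MI)$. By (F3), the success probability is at most $\gamma_{n+1/M}(B)$. By local validity it is at least $(1-\delta)\mathbb P(|\theta|\le L)$. Letting $L\to\infty$ and then $M\to\infty$ gives $\gamma_n(B)\ge1-\delta$.

There is a unit vector $e$ with $|\langle x,e\rangle|\le r$ on $B$. Hence $\Phi(r\sqrt n)\ge1-\delta$, and $n\ge cr^{-2}\log(1/\delta)$. The median of $\|G\|$ is at most $\sqrt n$, and its standard deviation is at most $1/r$ by (F2). Thus $w\le\sqrt n+1/r\le C\sqrt n$.

Finally take $L\ge2r$ and $\theta=0$. Fix a pilot and seed with conditional mismatch at most $\rho$, so that some $y$ has $p_y(0)\ge1-\rho$. One of the two points $\theta'=\pm2re$ lies outside $y+B$, and there $p_y(\theta')\le\delta<1/2$. The Neyman–Pearson lemma gives
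$$p_y(\theta')\ge\Phi\big(\Phi^{-1}(1-\rho)-2r\sqrt n\big).$$
So $2r\sqrt n\ge\Phi^{-1}(1-\rho)$, and $n\ge cr^{-2}\log(1/\rho)$. Averaging the four lower bounds proves (i). □

## C PROOFS FOR SECTION 6

**Proof of Corollary 1.** For large $k$ we have $w^2\le N_0\le2w^2$. By monotonicity in $m$, the claims in (i) and the lower bound in (ii) need only be checked at $m=(1\pm\eta)w^2$.

(i) For $m=(1+\eta)w^2$, apply Theorem 1 with $\eta/8$ in place of $\eta$. The body $\sqrt m\,B/(1+\eta/8)$ contains $(1+\eta/4)wB$. Use the test function that equals $1$ for $\|x\|\le(1+\eta/8)w$ and decreases linearly in $\|x\|$ to $0$ at $(1+\eta/4)w$. Its gradient is at most $8/(\eta\sqrt k)$. By (F2) it equals $1$ on a set of measure at least $1/2$ when $k$ is large. The value of $\Lambda_1$ is thus at most $128/(\eta^2k)\le\rho$. The spectral cost is then at most $m\rho^2$, which gives $n^*(m)=\Theta(w^2)$.

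For $m=(1-\eta)w^2$, apply Theorem 1 with $\eta/4$. The body $D:=(1+\eta/4)\sqrt m\,B$ lies in $(1-\eta/4)wB$. By (F2), $\gamma(D)\le e^{-\eta^2k/32}$ and $\Lambda_1(D)\ge\eta^2k/64\ge1$. By (1), the spectral cost is $\Omega(mk)$.

(ii) Let $B$ have $\ell_p$ radius $\varepsilon$. Then $w^2=\Theta(d^{2/p}/\varepsilon^2)$ and $k=\Theta(\min\{d,d^{2/p}\})$, which tends to infinity. With $D$ as above, Jensen's inequality and a Chernoff bound give
$$\gamma(D)\le\mathbb P\Big(\sum_i|G_i|^p\le(1-\eta/4)^p\,d\,\mathbb E|G_1|^p\Big)\le e^{-\Omega(d)}.$$
So $\Lambda_1(D)=\Omega(d)$, and $n^*(m)=\Omega(dw^2/\rho^2)$.

Conversely, a tent function shows $\Lambda_m([-a,a])\le8/a^2$ for every $m$, because $\gamma_m([-a/2,a/2])\ge\frac12\gamma_m([-a,a])$. Dirichlet eigenvalues add over products, and $B/2$ contains the cube with $a=\varepsilon d^{-1/p}/2$. Hence $S_m(B/2)\le\Lambda_m(B/2)=O(dw^2)$ for every $m$. Theorem 1 with $\eta=1$ gives the upper bound. □

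**Proof of Corollary 2.** By (F2), $\Lambda_1([-a,a])\ge2(1-\Phi(a))$. For $a\ge2$, the trapezoid equal to $1$ on $[1-a,a-1]$ gives $\Lambda_1([-a,a])\le C(1-\Phi(a-1))$. Thus
$$\Lambda_1([-a,a]^d)=d\,e^{-a^2/2+O(a)}.$$
With $a=(1+\eta)^{\pm1}\sqrt{2b\log d}$, the two normalized eigenvalues in Theorem 1 are $d^{\,1-b(1+\eta)^{\pm2}+o(1)}$. Also $\varepsilon^2N_0=\Theta(\log d)$ and $\varepsilon^2m=\Theta(\log d)$.

If $b<1$ and $\eta$ is small, both eigenvalues diverge, and the spectral costs are of order $m$ times these values. Letting $d\to\infty$ and then $\eta\to0$ proves the first claim. If $b>1$ and $\eta$ is small, both eigenvalues tend to zero, and $N_0$ dominates. □

## D PROOF OF THEOREM 4

All limits are as $\varepsilon\to0$, with the other parameters fixed. We use two classical facts (see van der Vaart, 2000).

First, the local limit theorems for binomial and Beta laws, with Scheffé's lemma, give Gaussian approximations in total variation. For binomial laws these are uniform over success probabilities in compact subsets of $(0,1)$.

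Second, let $\mathbb G_N$ be the uniform empirical process. Then $\sup|\mathbb G_N|=O_P(1)$, and
$$\sup_{|u-p|\le b_N}|\mathbb G_N(u)-\mathbb G_N(p)|=o_P(1)\quad\text{whenever }b_N\to0.\tag{5}$$
By the probability integral transform, every error term below is uniform over continuous score laws.

**Step 1: The rule.** Let $\nu:=C\Psi^+(\mu)$ and $n:=\lfloor\nu\sigma^2/\varepsilon^2\rfloor$. Let $\mathcal R$ be the map of Algorithm 1 for sizes $(\nu,\mu)$. Write $\widehat F_i$ for an analyst's empirical distribution function in group $i$. Let $T_i$ be the pilot score of rank $j:=\lceil pm\rceil$ in that group.

With private independent uniforms $J_i$ on $[0,1)$, the analyst computes
$$x_i:=\frac{\widehat F_i(T_i)+J_i/n-p}{\varepsilon},\qquad y:=\mathcal R(x).$$
It proposes as $\tau_i$ the pilot score of rank $j-\lfloor m\varepsilon y_i\rfloor$. It accepts the proposal if all these ranks exist and
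$$\|\widehat F(\tau)-p\mathbf 1\|\le(1-\eta/8)\varepsilon.\tag{6}$$
Otherwise it deploys its own order statistics of rank $\lceil pn\rceil$. These satisfy (6) almost surely for small $\varepsilon$, since $1/n=O(\varepsilon^2)$.

**Step 2: Accuracy for every pilot.** The deployed cutoffs always satisfy (6), so $F_i(\tau_i)=p+O_P(\varepsilon)$. Let $q_i$ satisfy $F_i(q_i)=p$. By (5),
$$F(\tau)-p\mathbf 1=\big(\widehat F(\tau)-p\mathbf 1\big)-\big(\widehat F(q)-p\mathbf 1\big)+o_P(\varepsilon).$$
The remainder is bounded in terms of the private sample alone, uniformly over all $\tau$ satisfying (6). Moreover $(\widehat F(q)-p\mathbf 1)/\varepsilon$ converges in law to $N(0,I/\nu)$. By Proposition 1(iii), the failure probability is at most $\delta/2+o(1)$, uniformly over pilots.

For the maximum norm and $p=1-\alpha+\varepsilon$, (6) gives, for small $\varepsilon$,
$$\widehat F_i(\tau_i)\ge1-\alpha+\eta\varepsilon/8\ge\lceil(1-\alpha)(n+1)\rceil/n.$$
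Thus $\tau_i$ is at least the split-conformal cutoff.

**Step 3: Identity.** For a representative pilot, $F_i(T_i)$ has law $\mathrm{Beta}(j,m+1-j)$. Given the pilot, the two analysts' counts $n\widehat F_i(T_i)$ are independent binomials with this success probability. Hence $(x,x')$ converges in total variation to the pair $(X-Z,X'-Z)$ of the Gaussian model with sizes $(\nu,\mu)$. By Proposition 1(ii), $y\ne y'$ with probability at most $\rho/2+o(1)$.

Since $x=O_P(1)$, also $y=O_P(1)$, so the proposed ranks exist with probability tending to one. Applying (5) to the pilot gives
$$F_i(\tau_i)-F_i(T_i)=-\varepsilon y_i+o_P(\varepsilon).$$
Applying it to the private sample then gives $\widehat F(\tau)-p\mathbf 1=\varepsilon(x-y)+o_P(\varepsilon)$. As $\|x-y\|\le1-\eta/4$, both analysts accept with probability tending to one. This proves the upper bound.

**Step 4: The lower bound.** Let $\nu>\liminf\varepsilon^2n_\varepsilon/\sigma^2$. Along a sequence $\varepsilon\to0$ there are admissible calibration rules with $n=\lfloor\nu\sigma^2/\varepsilon^2\rfloor$.

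Fix $L$. We use the two-piece family of Anonymous (2027) in each group. For $|\theta|\le L$, let $F_i^\theta$ spread mass $p+\varepsilon\theta_i$ uniformly on $[0,\frac12)$ and the rest uniformly on $[\frac12,1]$.

We simulate this problem from the Gaussian model with sizes $(\nu,\mu)$. Round $n(p+\varepsilon X_i)$ to the nearest element of $\{0,\dots,n\}$. With private coins, generate a sample with that many scores below $\frac12$, in random order and uniform on each half. Do the same with $Z$ and the seed to generate the pilot. By the local limit theorem, each simulated sample is within $o(1)$ in total variation of a genuine sample from $F^\theta$, uniformly over $|\theta|\le L$.

Run the calibration rule and output $Y_i:=(p-F_i^0(\tau_i))/\varepsilon$. With $\ell(\tau):=(1-|2\tau-1|)_+$,
$$\frac{F_i^\theta(\tau_i)-p}{\varepsilon}=\theta_i\,\ell(\tau_i)-Y_i.$$
If the cutoffs are accurate, then $\tau_i=\frac12+O(\varepsilon)$. Hence $\ell(\tau_i)=1-O(\varepsilon)$ and $\|Y-\theta\|\le1+O(\varepsilon)$.

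For small $\varepsilon$, the Gaussian rule is therefore $2\rho$-replicable on $|\theta|\le L$. It is also locally valid there for the ball $(1+\eta/3)B$, with failure probability $2\delta$, because each value of the Gaussian pilot and seed fixes one simulated pilot.

Since $L$ was arbitrary, Theorem 3(i) applies to that ball, with $\eta/3$ in place of $\eta$. As $(1+\eta/3)^2\le1+\eta$, it gives $\nu\ge c\Psi^-(\mu)$. □
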